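# Exact Preference-Free Thresholds for Escape to Infinity and to Zero in Convex Stochastic Optimal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which conditions on technology and discounting keep optimal capital away from infinity and from zero for all concave, increasing utility functions with finite values. The economy has any number of goods, stationary ergodic shocks, and a convex technology that satisfies two logarithmic moment conditions and produces nothing without capital. Let $\lambda_\infty$ and $\lambda_0$ be its best expected logarithmic growth rates at large and at small stocks. If $\lambda_\infty<0$, capital is bounded in probability. If $\lambda_\infty>0$, then at every discount factor $\beta$, some preferences with stationary taste shocks make all optimal paths grow exponentially. In the one-sector i.i.d. model with risky output, $\lambda_\infty>0$ and $\lambda_0+\ln\beta>0$, a bounded utility function without taste shocks already produces unbounded growth. Impatience regains a role when relative risk aversion is at most one: in the one-sector i.i.d. model with integrable output and $\lambda_\infty>0$, the threshold is then $\beta Ef_1(\infty,z)=1$. At zero the threshold is $\lambda_0+\ln\beta=0$. Outside the boundary cases, a nontrivial invariant distribution exists for all preferences, taste shocks included, if and only if $\lambda_\infty<0<\lambda_0+\ln\beta$.

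*JEL Classification:* C61; C62; E21; O41

*Keywords:* Stochastic growth; Impatience; Precautionary saving; Multi-sector models; Invariant distributions

## 1 Introduction

Since Brock and Mirman (1972), stochastic growth theory has expressed its long-run predictions through an invariant distribution of optimal capital. Such a distribution may fail to exist because probability mass drifts to infinity or to zero. Building on Stachurski (2002) and Nishimura and Stachurski (2005), Kamihigashi (2007) excluded both possibilities in the one-sector model with i.i.d. shocks. Besides moment conditions, he required

$$Ef_1(\infty,z)<1,\qquad E\ln[\beta f_1(0,z)]>0, \tag{1.1}$$

where $f_1$ is the marginal product of capital. Neither inequality involves the utility function.

He left three questions about (1.1). Without risk, the weaker condition $\beta f'(\infty)<1$ keeps capital bounded; can the Euler equation likewise bring $\beta$ into the first inequality? Is the second inequality the tightest possible? And what replaces (1.1) with several sectors or correlated shocks, where consumption need not be monotone in the state?

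To answer them we study a convex economy with $n$ goods and stationary ergodic shocks. Utility, shocks and feasible stocks may all be unbounded. We assume no smoothness, interiority, mixing, or monotonicity of policies. The technology is summarized by two growth rates, $\lambda_\infty$ and $\lambda_0$, which equal $E\ln f_1(\infty,z)$ and $E\ln f_1(0,z)$ when there is one good.

We obtain three sets of results. First, the threshold at infinity is $\lambda_\infty=0$, and it does not depend on $\beta$. Whenever growth at a positive rate is feasible, growth at nearly the maximal rate is optimal for some preferences with taste shocks, however impatient the planner is (Theorem 3.1).

Second, we settle the role of $\beta$ in Kamihigashi's own model. Suppose that $\lambda_\infty>0$ and that his condition at zero holds. If output is random at every positive stock, however slightly, then some bounded utility function sends output to infinity almost surely (Theorem 3.2). Thus the improvement he suggested is impossible without restricting utility. It becomes possible under relative risk aversion at most one, where $\beta Ef_1(\infty,z)<1$ suffices if output is integrable. Both this inequality and the bound on risk aversion are sharp (Theorem 3.3).

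Third, the threshold at zero is $\lambda_0+\ln\beta=0$ for every technology in our class (Theorem 4.1). Apart from the two boundary cases, this gives a necessary and sufficient condition for a nontrivial invariant distribution to exist whatever the preferences (Corollary 4.1).

The closest earlier results at infinity concern linear returns. Levhari and Srinivasan (1969) solved the isoelastic case. Schechtman and Escudero (1977) gave an example with exponential utility in which an impatient consumer accumulates without bound. Chamberlain and Wilson (2000) proved divergence when the interest rate is at least the discount rate, and Lemma B.2 adapts their idea that a risky stream of resources cannot be smoothed perfectly. Sufficient conditions for stationarity or growth appear in de Hek and Roy (2001), Açıkgöz (2018) and Ma et al. (2020); see also Ma and Toda (2022). At zero, Mitra and Roy (2023) give one-sector conditions that depend on risk aversion.

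With several sectors, deterministic existence theorems rest on productivity conditions of which ours at zero is a logarithmic counterpart (Peleg and Ryder, 1974; see also Khan and Mitra, 1986). Under uncertainty, sufficient conditions were given by Majumdar and Radner (1983) and, for $\beta$ near one, by Marimon (1989). Recent stability theorems such as those of Foss et al. (2018) and Kamihigashi and Stachurski (2026) require monotone dynamics.

Three of our tools are borrowed. The use of marginal utility as a Lyapunov function comes from Nishimura and Stachurski (2005) and Kamihigashi (2007). The first-order condition for log-optimal investment is as in Algoet and Cover (1988). Randomized balanced paths come from stochastic von Neumann–Gale theory (Arnold et al., 1999).

Section 2 sets up the model. Sections 3 and 4 treat escape to infinity and to zero, and Section 5 lists what remains open. The appendices contain the proofs.

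## 2 The Model

For $x\in\mathbb R^n_+$, write $|x|=\sum_ix_i$ and $m(x)=\min_ix_i$, and write $x\gg0$ if $m(x)>0$. Let $\mathbf 1=(1,\dots,1)$. "Increasing" is meant in the weak sense, and relations between random variables hold almost surely. Given $\beta\in(0,1)$ and $k_0\gg0$, the planner solves

$$\max\ E\sum_{t=0}^\infty\beta^tu(c_t,z_t) \tag{2.1}$$

$$\text{s.t.}\quad c_t+k_{t+1}=y_t\in\Gamma(k_t,z_t),\qquad c_t,k_{t+1}\in\mathbb R^n_+. \tag{2.2}$$

Here $\Gamma(k,z)\subset\mathbb R^n_+$ is the set of output vectors obtainable from capital $k$ under shock $z$.

**Assumption 2.1.** $\{z_t\}_{t\in\mathbb Z}$ is a stationary ergodic Markov process on a standard Borel space $Z$, with kernel $Q$ and marginal distribution $\pi$.

Any stationary ergodic sequence fits this assumption once its history is taken as the state.

**Assumption 2.2.** The graph of $\Gamma$ is Borel. For each $z$: (i) $\{(k,y):y\in\Gamma(k,z)\}$ is closed and convex; (ii) $\Gamma(0,z)=\{0\}$; (iii) if $y\in\Gamma(k,z)$, $k'\ge k$ and $0\le y'\le y$, then $y'\in\Gamma(k',z)$.

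**Assumption 2.3.** There are $\underline x\in(0,1)$ and Borel functions $a,\bar a:Z\to(0,\infty)$ with integrable logarithms such that

$$|y|\le\bar a(z)\ \text{ for }y\in\Gamma(\mathbf 1,z),\qquad \Gamma(\underline x\mathbf 1,z)+a(z)\mathbf 1\subset\Gamma(\mathbf 1,z). \tag{2.3}$$

The inclusion says that more of every input yields more of every output. Assumptions 2.2 and 2.3 cover the usual model in which capital and a fixed labor supply are allocated among sectors, capital is essential, and the logarithms of sectoral productivities are integrable.

A process is *feasible* if it satisfies (2.2) and $(c_t,k_{t+1})$ is adapted to a filtration $\{\mathcal F_t\}$ with respect to which $\{z_t\}$ is Markov with kernel $Q$. Lotteries are therefore allowed. We write $E_t$ for expectation given $\mathcal F_t$. Let $M_t(x)$ be the largest value of $|y_t|$ attainable from $x\mathbf 1$ along $z_0,\dots,z_t$.

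A Borel function $u:\mathbb R^n_+\times Z\to[-\infty,\infty)$ is *admissible* if it has two properties.

**(U1)** Each $u(\cdot,z)$ is concave, increasing, upper semicontinuous, and finite on $\mathbb R^n_{++}$, with $u(\mathbf 1,z)>u(0,z)$.

**(U2)** For each $x>0$, $E\sum_t\beta^tu(M_t(x)\mathbf 1,z_t)_+<\infty$, and some feasible process from $x\mathbf 1$ has finite expected utility.

Property (U2) corresponds to Assumptions 2.4 and 2.5 of Kamihigashi (2007). Let $v(k,z)$ be the value of the problem given $(k_0,z_0)=(k,z)$, and let $b(k,z)=\int v(k,z')Q(z,dz')$. A feasible process is *optimal* if

$$E_0\sum_t\beta^tu(c_t,z_t)=v(k_0,z_0)>-\infty.$$

This definition also applies to an $\mathcal F_0$-measurable $k_0\ge0$.

**Lemma 2.1.** *Let Assumptions 2.1–2.3 hold and let $u$ be admissible. After a null set of shocks is deleted, $v$ and $b$ are Borel, and they are concave, increasing and upper semicontinuous in $k$. For $k\gg0$ they are finite and $\pi$-integrable. Moreover,*

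$$v(k,z)=\max\{u(c,z)+\beta b(k',z):c,k'\ge0,\ c+k'\in\Gamma(k,z)\}, \tag{2.4}$$

*with a Borel maximizer. A feasible process with $v(k_0,z_0)>-\infty$ is optimal if and only if it attains this maximum at every date. In that case $v(k_t,z_t)$ is finite and the continuation from $t$ is optimal given $\mathcal F_t$.*

*Proof.* Appendix A.1. □

A *steady state* is an optimal process, with random $k_0$, for which $\{(k_t,c_t,z_t)\}$ is stationary. It is *nontrivial* if $v(k_t,z_t)>v(0,z_t)$. When the maximizer in (2.4) is unique, the law of $(k_t,z_t)$ in a steady state is an invariant distribution for the optimal policy.

To allow for *taste shocks*, we may replace $z_t$ by a stationary ergodic Markov process $(z_t,s_t)$ in which $z_{t+1}$ has law $Q(z_t,\cdot)$ given $(z_t,s_t)$. The new component neither affects production nor helps to forecast it. By *preferences* we mean an admissible utility function on $Z$ or on such an extension.

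The two growth rates are

$$\lambda_\infty=\inf_{T\in\mathbb N,\,x>0}\frac1T\sup E\ln\frac{|k_T|}{x},\qquad \lambda_0=\sup_{T\in\mathbb N,\,x>0}\frac1T\sup E\ln\frac{m(k_T)}{x}, \tag{2.5}$$

where the inner suprema are over feasible processes from $k_0=x\mathbf 1$. By convexity the inner suprema decrease in $x$, which explains the subscripts. We allow $\lambda_\infty=-\infty$ and $\lambda_0=\infty$. Neither rate depends on $\beta$, on $u$, or on taste shocks.

By the *one-sector i.i.d. model* we mean the case in which $n=1$, the shocks are i.i.d., and $\Gamma(k,z)=[0,f(k,z)]$ with $f(\cdot,z)$ of class $C^1$ on $\mathbb R_{++}$. Assumption 2.3 then says that $E[\ln f(1,z)]_+<\infty$ and that $E\ln f_1(x,z)>-\infty$ for some $x>0$. Put $R=f_1(\infty,z)$ and $R_t=f_1(\infty,z_t)$. Monotone convergence gives

$$\lambda_\infty=E\ln R,\qquad\lambda_0=E\ln f_1(0,z).$$

In this model, call an admissible $u$ *standard* if it does not depend on shocks, is strictly increasing, strictly concave and $C^1$ on $\mathbb R_{++}$, and has $u'(0)=\infty$. For standard $u$, Kamihigashi (2007, Theorem 2.1 and Lemma A.7) shows that optimal consumption and investment are continuous, strictly increasing, strictly positive functions $c(y)$ and $k(y)$ of output $y>0$. He also shows that the value $\bar v(y)$ of output satisfies

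$$\bar v'(y)=u'(c(y))=\beta E\big[u'(c(y'))f_1(k(y),z)\big],\qquad y'=f(k(y),z). \tag{2.6}$$

Assumptions 2.1–2.3 are in force from now on.

## 3 Escape to Infinity

We start with the general model.

**Theorem 3.1.** *(i) If $\lambda_\infty<0$, then $\{|k_t|\}$ is bounded in probability along every feasible process.*

*(ii) If $\lambda_\infty>0$, then for every $\beta\in(0,1)$ and $\mu\in(0,\lambda_\infty)$ there are preferences with taste shocks under which every optimal process satisfies*

$$\liminf_{t\to\infty}\frac1t\ln|c_t|\ge\mu.$$

*In particular, there is no steady state.*

*Proof.* Appendices B.1 and B.2. □

With one good, the utility function in (ii) is $\theta_t\ln c$, where $\theta_t$ is i.i.d. and takes two values. The planner saves almost everything for a rare occasion on which consumption is highly valued. Such occasions are rare enough to have little effect on the growth rate.

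In Kamihigashi's model there are no taste shocks, but any productivity risk can take their place. Say that *output is risky* if $f(x,z)$ is a nondegenerate random variable for each $x>0$.

**Theorem 3.2.** *In the one-sector i.i.d. model, suppose that output is risky, $E\ln R>0$, and $E\ln[\beta f_1(0,z)]>0$. Then there is a bounded standard utility function under which optimal output tends to infinity almost surely from every positive initial level.*

*Proof.* Appendix B.3. □

Under the Inada condition at zero, the theorem applies to every $\beta$. The risk may be arbitrarily small and may vanish arbitrarily fast as capital grows. In particular $R$ may be a constant with $\beta R$ close to zero. The deterministic rule $\beta R<1$ therefore survives no amount of risk if utility is unrestricted.

The next theorem identifies the bound on risk aversion under which it does survive. We say that *relative risk aversion is at most one* if $cu'(c)$ is increasing.

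**Theorem 3.3.** *Consider the one-sector i.i.d. model with $Ef(1,z)<\infty$.*

*(i) If $\beta ER<1$, then optimal output is bounded in probability for every standard utility function with relative risk aversion at most one.*

*(ii) If $\beta ER>1$ and $E\ln R>0$, then for some such utility function, optimal output tends to infinity with positive probability from every sufficiently large initial level.*

*(iii) For each $\gamma>1$ and each $\beta$, there is a linear technology with $\beta ER<1$ under which $u(c)=c^{1-\gamma}/(1-\gamma)$ is standard and optimal output tends to infinity almost surely.*

*Proof.* Appendix B.4. □

The Lyapunov function behind (i) is the reciprocal of marginal utility, $1/u'(c(y))$.

## 4 Escape to Zero and Invariant Distributions

At zero the discount factor matters even when preferences are unrestricted. Define marginal utility along an optimal process by

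$$q_t=\lim_{\epsilon\downarrow0}\frac{u(c_t+\epsilon\mathbf 1,z_t)-u(c_t,z_t)}{\epsilon}.$$

A sequence $X_t\ge0$ is *bounded away from zero in probability* if $\sup_tP(X_t\le\delta)\to0$ as $\delta\downarrow0$.

**Theorem 4.1.** *(i) Suppose $\lambda_\infty<0<\lambda_0+\ln\beta$. For all preferences and every optimal process from a non-random $k_0\gg0$, the sequences $q_t$ and $v(k_t,z_t)$ are bounded in probability, and $v(k_t,z_t)-v(0,z_t)$ is bounded away from zero in probability. A nontrivial steady state exists.*

*(ii) Suppose $\lambda_0+\ln\beta<0$. Then there is an admissible $u(c,z)$, strictly concave and strictly increasing on $\mathbb R^n_{++}$, for which no steady state exists. Along every optimal process from a non-random $k_0\gg0$, $m(y_t)$ fails to be bounded away from zero in probability, and*

$$\limsup_{t\to\infty}\frac1tE\ln m(y_t)<0.$$

*If the shocks are i.i.d. or $n=1$, this $u$ does not depend on $z$.*

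*Proof.* Appendix C. □

The proof of (i) replaces monotonicity of policies by a comparison with a fast-growing $T$-period investment plan. One copy of the plan is launched at each date, and the Lyapunov function is the geometric mean of the shadow values of the copies under way. In (ii), utility is essentially the logarithm of an index of growth potential. The planner then consumes at least a fraction close to $1-\beta$ of that potential in each period.

**Corollary 4.1.** *Suppose $\lambda_\infty\ne0$ and $\lambda_0+\ln\beta\ne0$. A nontrivial steady state exists for all preferences if and only if*

$$\lambda_\infty<0<\lambda_0+\ln\beta.$$

*In the one-sector i.i.d. model with risky output, the same condition is necessary and sufficient for a nontrivial invariant distribution to exist for every standard utility function.*

*Proof.* Sufficiency is Theorem 4.1(i). If $\lambda_0+\ln\beta<0$, apply Theorem 4.1(ii), whose utility function is a multiple of $\ln c$ when $n=1$. If $\lambda_0+\ln\beta>0$ and $\lambda_\infty>0$, apply Theorem 3.1(ii), or Theorem 3.2 for the last assertion. □

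## 5 Concluding Remarks

The two ends of the state space behave differently. Protection against collapse for all preferences requires that small stocks can grow faster than the planner discounts. Protection against unbounded growth for all preferences must come from technology alone.

Several questions remain. We have not classified the boundary cases. With several goods, Theorem 3.1(ii) uses taste shocks, and we do not know the threshold at infinity when they are excluded. Likewise, with several goods and correlated shocks, the utility function in Theorem 4.1(ii) may depend on the shock. Finally, we make no claim about uniqueness of the steady state or convergence to it.

## Appendix A Preliminaries

We may assume $a\le1/2$ and $\bar a\ge1$, and we write $a_t=a(z_t)$ and $\bar a_t=\bar a(z_t)$. By convexity, a feasible process remains feasible when multiplied by a factor in $[0,1]$. Hence

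$$|y|\le\bar a(z)\max\{1,|k|\}\quad\text{for }y\in\Gamma(k,z). \tag{A.1}$$

Put $\alpha_t=a_0\cdots a_{t-1}$. For $x\le1$ the stocks $k_t=x\alpha_t\mathbf 1$ are feasible with zero consumption.

It follows that (U2) holds for any $u$ lying between $\theta\ln m(c)$ and $\theta\ln|c|$, where $\theta$ is a bounded positive function of the shock. The upper bound comes from (A.1). For the lower bound, follow the path just described but consume half of output each period.

### A.1 Proof of Lemma 2.1

Let $\bar u_t(x)=u(M_t(x)\mathbf 1,z_t)_+$ and $r_N(x,z)=E[\sum_{t\ge N}\beta^t\bar u_t(x)\mid z_0=z]$. Every Borel set of full measure contains an absorbing Borel set of full measure. We may therefore assume that $r_0$ is always finite, and that $\ln a$ and $\ln\bar a$ are integrable under every $Q^t(z,\cdot)$.

Let $v_N$ be the $N$-period value function, obtained by iterating the right side of (2.4) from zero. By induction it is Borel, concave, increasing and upper semicontinuous in $k$. This uses Fatou's lemma, the maximum theorem, and the Borel selection theorem for upper semicontinuous functions on compact sections (Brown and Purves, 1973).

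For $k\le x\mathbf 1$, the sum $v_N(k,z)+r_N(x,z)$ decreases in $N$, as does the corresponding maximand, and $r_N\to0$. The maxima of a decreasing sequence of upper semicontinuous functions on a compact set converge to the maximum of the limit. Hence $v_N$ converges to a function $v_\infty$ that has the same regularity, satisfies (2.4), and admits a Borel maximizer.

Every feasible process has $E_0\sum_{t<N}\beta^tu(c_t,z_t)\le v_N(k_0,z_0)$, so its total conditional utility is at most $v_\infty(k_0,z_0)$. If it attains the maximum at each date, equality follows by iterating (2.4), since $\beta^NE_0v_\infty(k_N,z_N)\le r_N\to0$. Thus $v_\infty=v$. Conversely, when $v(k_0,z_0)$ is finite, a shortfall in (2.4) with positive probability lowers total utility strictly.

Integrability for $k\gg0$ follows from (U2). Finiteness at every $z$ follows after another null set is deleted. □

The same backward induction applies to the inner suprema in (2.5). They are attained by plans that are Borel functions of the shocks and are optimal conditionally on the initial information.

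### A.2 Two lemmas

Call nonnegative random variables $\{B_t\}_{t\ge0}$ *tempered* if, for each $\epsilon>0$, the sequence $\max_{0\le s\le t}e^{-\epsilon(t-s)}B_s$ is bounded in probability. Tempered sequences are bounded in probability. They are closed under sums, products, fixed shifts of dates, and changes to finitely many terms. By a union bound, an identically distributed sequence with $E[\ln B_t]_+<\infty$ is tempered.

**Lemma A.1.** *Let $\{A_t\}$ be positive, stationary and ergodic, with $\ln A_t$ integrable and $E\ln A_t<0$. Let $\xi_t\ge0$ satisfy $E\prod_{i=r}^{s-1}\xi_i\le1$ for all $r<s$. If $\{B_t\}$ is tempered, then so is*

$$X_t=\sum_{r=0}^tB_r\prod_{i=r}^{t-1}A_i\xi_i.$$

*Proof.* Let $\gamma=-E\ln A_t$, $0<\epsilon<\gamma/3$ and $\delta>0$. There is a constant $C$ such that, for each $t$, with probability at least $1-\delta$ the following hold for all $0\le r\le s\le t$:

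$$B_r\le Ce^{\epsilon(t-r)},\qquad\prod_{i=r}^{s-1}\xi_i\le Ce^{\epsilon(t-r)},\qquad\prod_{i=r}^{s-1}A_i\le Ce^{\epsilon(t-r)-\gamma(s-r)}.$$

The first bound is temperedness. The second follows from Markov's inequality and $\sum_j(j+1)e^{-\epsilon j}<\infty$. The third follows from stationarity and the ergodic theorem, applied to sums of $\ln A_i$ taken backward from $t$. Together they give, for all $s\le t$,

$$X_s\le C^3e^{3\epsilon(t-s)}\sum_{j\ge0}e^{-(\gamma-3\epsilon)j}.\qquad\square$$

**Lemma A.2.** *For each $N$, let $\{x^N_t\}_{t=0}^N$ be an adapted process in a closed subset of $\mathbb R^d$, and suppose the laws of all the $x^N_t$ form a tight family. There is a stationary Markov process $\{(x_t,z_t)\}$, in which $z_{t+1}$ has law $Q(z_t,\cdot)$ given the past, such that along a subsequence*

$$\limsup_N\frac1N\sum_{t=1}^NEF(x^N_{t-1},x^N_t,z_t)\le EF(x_0,x_1,z_1). \tag{A.2}$$

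*This holds for every Borel $F$ that is upper semicontinuous in its first two arguments and bounded above by an integrable function of the third.*

*Proof.* Average the laws of $(x^N_{t-1},z_{t-1},x^N_t,z_t)$ over $t=1,\dots,N$. The averages have a common shock marginal and tight $x$-marginals. By the compactness and semicontinuity theorem for Young measures (Balder, 1984), a subsequence converges against all bounded Borel functions that are continuous in the $x$-variables, and (A.2) holds.

Such test functions show that, in the limit, $(x,z)$ and $(x',z')$ have the same law and $z'$ has law $Q(z,\cdot)$ given $(x,z)$. The limit is therefore the two-date law of a process as described. □

## Appendix B Proofs for Section 3

### B.1 Proof of Theorem 3.1(i)

We prove the stronger statement that $\{|k_t|\}$ is tempered.

Choose $T$ and $x\ge1$ with $\sup E\ln(|k_T|/x)<0$. Let $G_t$ be the terminal value of $|k|$ when the maximizing plan is launched from $x\mathbf 1$ at date $t$. It is a function of $z_t,\dots,z_{t+T-1}$ with integrable logarithm.

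Let $X$ be the terminal value of any other plan launched from $x\mathbf 1$ at $t$. Mixing the two plans gives $E_t\ln[1+\epsilon(X/G_t-1)]\le0$. Dividing by $\epsilon$ and using Fatou's lemma, we get $E_t[X/G_t]\le1$.

Now take any feasible process and put $N_t=\max\{1,|k_t|/x\}$. Its continuation from $t$, divided by $N_t$, is feasible from $x\mathbf 1$. Thus $\zeta_t=|k_{t+T}|/(N_tG_t)$ satisfies $E_t\zeta_t\le1$. With $A_t=(G_t/x)^{1/T}$ and $\xi_t=\zeta_t^{1/T}$, we have

$$N_{t+T}=\max\{1,(A_t\xi_t)^TN_t\},\qquad N_{t+1}\le\bar a_tN_t. \tag{B.1}$$

A product of the $\zeta_i$ within one residue class modulo $T$ has mean at most one. Hölder's inequality across the classes then gives $E\prod_{i=r}^{s-1}\xi_i\le1$.

Let $H_t=\bar a_t\cdots\bar a_{t+T-1}$. Fix $t$, and let $r$ be the last date up to $t+T-1$ with $N_r=1$, or $r=0$ if there is none. If $r\ge t$, then $N_{t+T-1}\le N_0H_t$. If $r<t$, then $N_{i+T}=(A_i\xi_i)^TN_i$ for $r\le i<t$. Multiplying these equalities gives

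$$\prod_{j=0}^{T-1}N_{t+j}=\prod_{i=r}^{t-1}(A_i\xi_i)^T\prod_{j=0}^{T-1}N_{r+j}.$$

For $0\le j<T$, (B.1) gives $N_{t+T-1}\le H_tN_{t+j}$ and $N_{r+j}\le N_0H_r$. In either case, therefore,

$$N_{t+T-1}\le N_0H_t\sum_{r=0}^tH_r\prod_{i=r}^{t-1}A_i\xi_i.$$

Lemma A.1 completes the proof. □

### B.2 Proof of Theorem 3.1(ii)

**Lemma B.1.** *If $\lambda_\infty>0$, there are taste shocks $(h_t,g_t)\in\mathbb R^n_+\times\mathbb R_{++}$ with $|h_t|=1$, $\ln g_t$ integrable and $E\ln g_t\ge\lambda_\infty$, such that*

$$y\in\Gamma(k,z_t),\ s\ge0\quad\Longrightarrow\quad y+sg_th_t\in\Gamma(k+sh_{t-1},z_t). \tag{B.2}$$

*Proof.* For each $N$, take a feasible process from $N\mathbf 1$ with $E\ln(|k_{N+1}|/N)\ge(N+1)\lambda_\infty$. Put $D_t=|k_t|+N$, $h_t=k_{t+1}/D_{t+1}$ and $g_t=D_{t+1}/D_t$. Then $|h_t|\le1$ and $g_t\le\bar a_t+1$. For $1\le t\le N$ and $0\le s\le N$,

$$g_t(1-|h_t|)=1-|h_{t-1}|,\qquad sg_th_t\in\Gamma(sh_{t-1},z_t). \tag{B.3}$$

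Moreover, $\sum_{t=1}^NE\ln g_t\ge N\lambda_\infty-O(1)$.

Apply Lemma A.2 to $(h_t,g_t)$. For $F$, use the indicators of these closed conditions and the function $\ln\min\{g,\bar a(z)+1\}$. We obtain a stationary Markov process that satisfies the two bounds, satisfies (B.3) for all $s\ge0$, and has $E\ln g_t\ge\lambda_\infty$. Pass to an ergodic component with the same properties. Since $\pi$ is ergodic, almost every component has shock marginal $\pi$.

Now $1-|h_t|=(1-|h_0|)/(g_1\cdots g_t)\to0$, so $|h_t|=1$ by stationarity. Finally, a closed convex set that contains a ray is mapped into itself by translation along that ray. This gives (B.2). □

Fix a small $\epsilon>0$. Add an independent i.i.d. shock $\theta_t$ that equals $\bar\theta=[1-\epsilon(1-\epsilon)]/\epsilon$ with probability $\epsilon$, and equals $\epsilon$ otherwise. Then $E\theta_t=1$, and the extended shock process is ergodic. Let utility at date $t$ be $\theta_t\ln\phi_t(c)$, where

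$$\phi_t(c)=\max\{s\ge0:sh_t\le c\}.$$

It is admissible because $m(c)\le\phi_t(c)\le|c|$.

Take an optimal process, and put $C_t=\phi_t(c_t)>0$ and $p_t=\theta_t/C_t$. We use two deviations.

First, the planner can invest an additional $\eta C_th_t$ at date $t$ and, by (B.2), consume an additional $\eta C_tg_{t+1}h_{t+1}$ at $t+1$. Letting $\eta\downarrow0$ and using Fatou's lemma gives

$$\beta E_t[g_{t+1}p_{t+1}]\le p_t. \tag{B.4}$$

Second, let $y^*$ maximize $\phi_t$ on $\Gamma(k_t,z_t)$, and put $Y_t=\phi_t(y^*)\ge C_t$. The planner can consume $(1-\eta)c_t+\eta y^*$ and multiply all later stocks and consumption by $1-\eta$. With $\kappa=\beta/(1-\beta)$, optimality requires

$$\theta_t\ln(1-\eta+\eta Y_t/C_t)+\kappa\ln(1-\eta)\le0.$$

Letting $\eta\downarrow0$, we obtain

$$\theta_t\le p_tY_t\le\theta_t+\kappa. \tag{B.5}$$

Put $w_t=\epsilon$ if $\theta_t=\bar\theta$, and $w_t=1+(1-\epsilon)^2/(\epsilon+\kappa)$ otherwise. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $(z_t,h_t,g_t)$. Then $Y_t$ is $\mathcal G_t$-measurable and $\theta_t$ is independent of $\mathcal G_t$. By (B.5),

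$$E[(w_t-1)p_tY_t\mid\mathcal G_t]\le(1-\epsilon)^2-(1-\epsilon)\epsilon\bar\theta\le0.$$

Hence $E[w_tp_t\mid\mathcal G_t]\le E[p_t\mid\mathcal G_t]$. With (B.4), this shows that

$$\frac{p_t}{p_0}\prod_{s=1}^t\beta g_sw_s$$

is a nonnegative supermartingale, so it is almost surely bounded. Since $|c_t|\ge C_t\ge\epsilon/p_t$, the ergodic theorem gives

$$\liminf_t\frac1t\ln|c_t|\ge\lambda_\infty+E\ln(\beta w_1).$$

As $\epsilon\downarrow0$, the last term tends to $\ln\beta+\ln(1+1/\kappa)=0$. □

### B.3 Proof of Theorem 3.2

The first lemma does not involve preferences.

**Lemma B.2.** *Given $0<\underline c<\bar y$, there are $N\in\mathbb N$, $\eta\in(0,\underline c/2)$ and $\nu>0$ with the following property. If $y_{t+1}=f(y_t-c_t,z_{t+1})$ is generated by a Borel policy, $c_0\ge\underline c$ and $y_0\le\bar y$, then the event*

$$F=\{|c_t-c_0|\le\eta\text{ and }y_t\le\bar y\text{ for all }t\le N\}$$

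*has probability at most $1-\nu$.*

*Proof.* Choose $\underline k\in(0,\bar y)$ with $P(f(\underline k,z)<\underline c/2)\ge1/2$. If $k_1<\underline k$, then $P(F)\le1/2$. Suppose then that $k_1\in[\underline k,\bar y]$.

Let $\tilde z$ be an independent copy of $z$. Output is risky and $f$ is continuous in capital, so compactness gives $d\in(0,1)$ with

$$P(f(k,z)-f(k,\tilde z)>d)>d\quad\text{for all }k\in[\underline k,\bar y].$$

Put $\Pi_1=1$ and $\Pi_t=R_2\cdots R_t$. Since $E\ln R>0$, we can choose $\eta$ and $N$ so that, with probability at least $1/2$,

$$2\eta\sum_{t\ge1}\Pi_t^{-1}\le d/2\quad\text{and}\quad\Pi_Nd/2>\bar y. \tag{B.6}$$

Run two copies of the process, with independent first shocks and identical later shocks. Let $\Delta_t$ be the difference between their outputs. With probability at least $d/2$, we have both $\Delta_1>d$ and (B.6).

Suppose that, on this event, both copies lie in $F$. Because $f_1\ge R$, we have $\Delta_{t+1}\ge R_{t+1}(\Delta_t-2\eta)$ whenever $t<N$ and $\Delta_t\ge2\eta$. By induction,

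$$\Delta_t/\Pi_t\ge d-2\eta\sum_{s<t}\Pi_s^{-1}\qquad(1\le t\le N).$$

Hence $\Delta_N>\bar y$, a contradiction. It follows that $2[1-P(F)]\ge d/2$, and we may take $\nu=d/4$. □

For a standard utility function, write $u'=e^{-\Psi}$. By (2.6), $E_t[\beta R_{t+1}u'(c_{t+1})/u'(c_t)]\le1$. Since $[\ln x]_+\le x$,

$$E_t[\Psi(c_t)-\Psi(c_{t+1})]_+\le K\equiv1+E[\ln(\beta R)]_-. \tag{B.7}$$

The constant $K$ does not depend on $u$. Where $\Psi$ is steep, consumption can therefore hardly fall, while by Lemma B.2 it cannot stay still.

**Lemma B.3.** *Given $0<\underline c<\bar y$ and $\delta>0$, there is $S>0$ with the following property. If $u$ is standard, $\Psi$ is $C^1$ with $\Psi'\ge S$ on $[\underline c/4,\bar y]$, and $c(y_0)\ge\underline c$, then with probability at least $1-\delta$ optimal output exceeds $\bar y$ before consumption falls below $\underline c/2$.*

*Proof.* Take $N,\eta,\nu$ from Lemma B.2 applied to $\underline c/2$ and $\bar y$, so that $\eta<\underline c/4$. Let $\tau$ be the first date with $y_t>\bar y$ or $c_t<\underline c/2$. For $M\in\mathbb N$, put

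$$D=\sum_{t<\min\{\tau,MN\}}\min\{(c_t-c_{t+1})_+,\ \underline c/4\}.$$

By (B.7), $ED\le KMN/S$. On $\{D<\eta\}$, consumption stays above $\underline c/2$ through date $\min\{\tau,MN\}$. If in addition $\tau>MN$, its total variation up to $MN$ is at most $\bar y+2\eta$.

Divide the first $MN$ periods into blocks of length $N$. By Lemma B.2, each block begun before $\tau$ has conditional probability at least $\nu$ of containing either $\tau$ or a variation of consumption greater than $\eta$. Hence $P(\tau>MN,\ D<\eta)$ is at most the probability that a binomial $(M,\nu)$ variable does not exceed $\bar y/\eta+2$. Choose $M$ to make this at most $\delta/2$, and then choose $S$ so that $P(D\ge\eta)\le\delta/2$. □

We now construct $u$. Choose $\epsilon\in(0,1)$ with $E\ln[(1-\epsilon)R]>0$. Then

$$I=\inf_{t\ge0}\prod_{s=1}^t(1-\epsilon)R_s>0.$$

For $j\ge0$, let $\delta_j=2^{-j-3}$ and choose $d_j\in(0,1]$ with $P(I\ge d_j)\ge1-\delta_j$. Choose $Y_0>0$ with $E\ln[\beta f_1(Y_0,z)]>0$. Then choose $Y_0<Y_1<\cdots$ so that $\underline c_j\equiv\epsilon d_jY_j\to\infty$. Let $S_j$ be given by Lemma B.3 for $(\underline c_j,Y_{j+1},\delta_j)$.

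Each bounded set meets only finitely many of the intervals $[\underline c_j/4,Y_{j+1}]$. So there is a smooth $\Psi$ with $\Psi'>0$ such that $\Psi'\ge S_j$ on the $j$th interval, $\Psi(c)=\frac12\ln c$ near zero, and $\Psi'\ge1$ near infinity. The function $u(c)=\int_0^ce^{-\Psi(x)}dx$ is bounded and standard.

Suppose output starts at or above $Y_j$. As long as $c_t\le\epsilon y_t$, we have $y_{t+1}\ge(1-\epsilon)R_{t+1}y_t$. With probability at least $1-\delta_j$, therefore, output stays at or above $d_jY_j$ until a finite date at which either it exceeds $Y_{j+1}$ or $c_t\ge\underline c_j$. In the second case Lemma B.3 applies.

Thus, with probability at least $1-2\delta_j$, output exceeds $Y_{j+1}$ without having fallen below $\underline c_j/2$. Since $\sum_j2\delta_j=1/2$, the strong Markov property gives $P(y_t\to\infty)\ge1/2$ from every initial level at or above $Y_0$.

Finally, $u'(c_t)\prod_{s=1}^t\beta f_1(k_s,z_s)$ is a nonnegative martingale and so is almost surely bounded. If $y_t<Y_0$ for all large $t$, the product tends to infinity, which forces $u'(c_t)\to0$. This contradicts $c_t<Y_0$. Hence $y_t\ge Y_0$ infinitely often, and Lévy's zero–one law gives $y_t\to\infty$ almost surely. □

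### B.4 Proof of Theorem 3.3

*Part (i).* By Theorem 3.1(i), we may assume $E\ln R\ge0$, so that $R>0$. We may also assume $k(y)\to\infty$ as $y\to\infty$, since otherwise investment is bounded. Define

$$J(c)=cu'(c),\qquad L(y)=yu'(c(y)),\qquad\Phi(y)=E\sum_{t=0}^\infty\beta^tJ(c_t),$$

where $\{c_t\}$ is optimal from $y_0=y$. Since $J$ and the policies are increasing, so is $\Phi$.

We first show that $\Phi(y)/L(y)\to1$ as $y\to\infty$. Let $\bar y_0=1$ and $\bar y_{t+1}=f(\bar y_t,z_{t+1})$. Since $Ef(x,z)/x\to ER<1/\beta$, we have $\sum_t\beta^tE\bar y_t<\infty$. For $y\ge1$, concavity gives $c_t\le y\bar y_t$. Hence $J(c_t)\le J(y)\max\{1,\bar y_t\}$, and $\Phi$ is finite.

For $\theta<1$, the process $\{\theta c_t\}$ is feasible from $\theta y$, and $u(c)-u(\theta c)\le J(c)\ln(1/\theta)$. So $\bar v(y)-\bar v(\theta y)\le\Phi(y)\ln(1/\theta)$. Letting $\theta\uparrow1$ gives $L\le\Phi$.

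Put $\eta_t=k_tf_1(k_t,z_t)/f(k_t,z_t)\in[0,1]$. By (2.6),

$$L(y)-J(c(y))=k(y)u'(c(y))=\beta E[\eta_1L(y_1)]. \tag{B.8}$$

Iterating gives $L(y)\ge E\sum_t\beta^t\eta_1\cdots\eta_tJ(c_t)$. Since $J(y)\le L(y)$, for $y\ge1$ we obtain

$$0\le\frac{\Phi(y)}{L(y)}-1\le E\sum_t\beta^t(1-\eta_1\cdots\eta_t)\max\{1,\bar y_t\}.$$

As $y\to\infty$, each $k_t\to\infty$, so each $\eta_t\to1$. The right side tends to zero by dominated convergence.

Now let $W(y)=1/u'(c(y))=y/L(y)$. By (B.8), $1/W(y)\le\beta E\Phi(y_1)/k(y)$. Both $W$ and $\Phi$ are increasing, so Chebyshev's association inequality gives

$$\frac{EW(y_1)}{W(y)}\le\frac{\beta\,EW(y_1)\,E\Phi(y_1)}{k(y)}\le\frac{\beta E[W(y_1)\Phi(y_1)]}{k(y)}.$$

The product $W\Phi$ is increasing and $W(y)\Phi(y)/y\to1$. The last ratio therefore has upper limit at most $\beta ER<1$. Thus $EW(y_1)\le\rho W(y)$ for some $\rho<1$ and all large $y$.

This forces $W(y)\to\infty$, since a finite limit would satisfy $W(\infty)\le\rho W(\infty)$. By monotonicity, $EW(y_1)\le\rho W(y)+C$ for some constant $C$ and all $y$. Hence $EW(y_t)$ is bounded from each initial output, and $\{y_t\}$ is bounded in probability.

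*Part (ii).* The function $\gamma\mapsto\beta ER^{1-\gamma}$ is continuous on $[0,1]$. It exceeds one at $0$ and equals $\beta$ at $1$. Taking $\gamma$ slightly above the last point at which it equals one, we get $\gamma\in(0,1)$ with

$$s\equiv(\beta ER^{1-\gamma})^{1/\gamma}<1,\qquad E\ln(sR)>0.$$

Let $u(c)=c^{1-\gamma}/(1-\gamma)$. It is standard because $\beta E[f(x,z)/x]^{1-\gamma}\to s^\gamma<1$ as $x\to\infty$.

Feasible processes can be scaled down, so $\bar v(y)/u(y)$ decreases to a limit $B\ge1$. Divide the Bellman equation by $u(y)$ and write investment as $xy$. By monotone convergence and Dini's theorem, the maximand converges uniformly on $[0,1]$ to

$$(1-x)^{1-\gamma}+Bs^\gamma x^{1-\gamma}.$$

The maximum of this function must equal $B$. This gives $B=(1-s)^{-\gamma}$, with unique maximizer $x=s$. Hence $k(y)/y\to s$.

Choose $s'<s$ with $E\ln(s'R)>0$. While output is large, $y_{t+1}\ge s'R_{t+1}y_t$. A random walk with positive drift stays above a sufficiently distant lower barrier with positive probability, and the claim follows.

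*Part (iii).* For $f(x,z)=Rx$, the optimal policy is $k(y)=sy$ with $s^\gamma=\beta ER^{1-\gamma}$, provided that this number is less than one (Levhari and Srinivasan, 1969).

Fix $\bar R\in(1,1/\beta)$ and $s\in(1/\bar R,1)$, so that $\beta\bar R^{1-\gamma}<s^\gamma$. Let $R=\bar R$ with probability $1-\epsilon$ and $R=\delta$ otherwise, where $\delta$ is chosen to make $\beta ER^{1-\gamma}=s^\gamma$. Then $\delta$ is of order $\epsilon^{1/(\gamma-1)}$. For small $\epsilon$ we have $\beta ER<1$ and $E\ln(sR)>0$. □

## Appendix C Proof of Theorem 4.1

### C.1 Part (i)

An extension by taste shocks again satisfies Assumptions 2.1–2.3, so we include any taste shocks in $z_t$. Fix an optimal process from $k_0\gg0$. Write $v_t=v(k_t,z_t)$ and, for $h\ge0$,

$$d_t(h)=\lim_{\epsilon\downarrow0}\frac{v(k_t+\epsilon h,z_t)-v_t}{\epsilon},\qquad p_t=d_t(\mathbf 1).$$

Then $m(h)p_t\le d_t(h)\le|h|p_t$.

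**Lemma C.1.** *Let $h,\hat c,\hat k,g\in\mathbb R^n_+$ and $s\ge0$ be $\mathcal F_t$-measurable. Suppose $\hat c+s\mathbf 1+\hat k+g\in\Gamma(h,z_t)$ and $\hat U\equiv u(\hat c,z_t)+\beta b(\hat k,z_t)>-\infty$. Then*

$$sq_t+\beta E_td_{t+1}(g)\le d_t(h)+v_t-\hat U,$$

*with the convention $0\cdot\infty=0$.*

*Proof.* Mix $(c_t,k_{t+1})$ with $(\hat c+s\mathbf 1,\hat k+g)$, giving weight $\epsilon$ to the latter. The mixture is feasible from $k_t+\epsilon h$. With $\epsilon'=\epsilon/(1-\epsilon)$, concavity and (2.4) give

$$v(k_t+\epsilon h,z_t)\ge\epsilon\hat U+(1-\epsilon)\big[u(c_t+\epsilon's\mathbf 1,z_t)+\beta b(k_{t+1}+\epsilon'g,z_t)\big].$$

Subtract $v_t=u(c_t,z_t)+\beta b(k_{t+1},z_t)$, divide by $\epsilon$, and apply monotone convergence. □

*Step 1: a one-period bound.* Let $C_t=[v_t-v(\underline x\mathbf 1,z_t)]_+$. By concavity,

$$C_t\le\frac{\max\{1,|k_t|\}}{1-\underline x}\,[v(\mathbf 1,z_t)-v(\underline x\mathbf 1,z_t)].$$

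So $\{C_t\}$ is tempered, by Appendix B.1 and Lemma 2.1.

Apply Lemma C.1 with $h=\mathbf 1$ and with $(\hat c,\hat k)$ optimal at $\underline x\mathbf 1$. By (2.3), an additional $a_t\mathbf 1$ can be either consumed or invested. Hence

$$a_tq_t\le p_t+C_t,\qquad\beta a_tE_tp_{t+1}\le p_t+C_t. \tag{C.1}$$

Since $k_0\gg0$, $p_0$ is finite, and hence so is every $p_t$.

*Step 2: the Lyapunov function.* Choose $T$, $x$, and a plan from $x\mathbf 1$ that depends only on the shocks and satisfies $E\ln[m(k_T)/x]>-T\ln\beta$. Mixing it with a small weight on the path $\min\{1,x\}\alpha_t\mathbf 1$, we may assume that all its coordinates have integrable logarithms.

For $0\le s\le T$, let $h^s_t$ be the stock at date $t$ of the copy of this plan launched at $t-s$. Thus $h^0_t=x\mathbf 1$ and $h^{s+1}_{t+1}\in\Gamma(h^s_t,z_t)$. Let $H_t\ge1$ be the maximum of $|h|$ and $1/m(h)$ over all the vectors $h=h^s_t$ and $h=h^s_{t+1}$. It is stationary and $\mathcal F_t$-measurable, with integrable logarithm.

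Choose $\eta\in(0,1/2)$ so that $\tilde\beta=(1-2\eta)\beta$ still satisfies $E\ln[m(h^T_t)/x]>-T\ln\tilde\beta$. For $K>0$, let $F_t$ be the event that

$$u(\eta h^s_{t+1},z_t)+\beta b(\eta h^s_{t+1},z_t)\ge v(\underline x\mathbf 1,z_t)-K\qquad\text{for }s=1,\dots,T.$$

Its probability tends to one as $K\to\infty$. Put $\rho_t=1/\tilde\beta$ on $F_t$ and $\rho_t=H_t^2/(\beta a_t)$ elsewhere, and put $D_t=C_t+K$. Then

$$E_td_{t+1}(h^{s+1}_{t+1})\le\rho_t[d_t(h^s_t)+D_t]\qquad(0\le s<T). \tag{C.2}$$

On $F_t$, this is Lemma C.1 with $\hat c=\hat k=\eta h^{s+1}_{t+1}$ and $g=(1-2\eta)h^{s+1}_{t+1}$. Elsewhere it follows from (C.1).

Define

$$V_t=\prod_{s=0}^{T-1}d_t(h^s_t)^{1/T},\qquad A_t=\rho_t\left[\frac{x}{m(h^T_{t+1})}\right]^{1/T}.$$

Each $d_t(h^s_t)$, and hence $V_t$, lies between $p_t/H_t$ and $H_tp_t$. Also $d_{t+1}(h^0_{t+1})\le[x/m(h^T_{t+1})]\,d_{t+1}(h^T_{t+1})$. So Hölder's inequality and (C.2) give

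$$E_tV_{t+1}\le A_t\prod_{s=0}^{T-1}[d_t(h^s_t)+D_t]^{1/T}\le A_t(V_t+H_t^2D_t). \tag{C.3}$$

For the last inequality, bound the product by $V_t(1+H_tD_t/p_t)$ when $p_t>0$; it equals $D_t$ when $p_t=0$.

Let $\xi_t$ be the ratio of $V_{t+1}$ to the right side of (C.3), with $0/0=0$. Then $E_t\xi_t\le1$ and

$$V_{t+N}=V_t\prod_{i=t}^{t+N-1}A_i\xi_i+\sum_{r=t}^{t+N-1}H_r^2D_r\prod_{i=r}^{t+N-1}A_i\xi_i. \tag{C.4}$$

For large $K$, dominated convergence gives $E\ln A_t<0$. By Lemma A.1, $\{V_t\}$ is tempered. So is $\{p_t\}$ and, by (C.1), so is $\{q_t\}$. Finally,

$$v(\mathbf 1,z_t)-p_t\le v_t\le v(\underline x\mathbf 1,z_t)+C_t, \tag{C.5}$$

so $\{v_t\}$ is bounded in probability.

*Step 3: nontriviality.* The set $\{z:v(0,z)>-\infty\}$ is absorbing, so it has measure zero or one. In the first case there is nothing to prove. In the second, put $w_t=v_t-v(0,z_t)\ge0$. By (2.4), $\beta E_tw_{t+1}\le w_t$.

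Lemma C.1 with $\hat c=\hat k=0$ gives (C.2) with $\rho_t=1/\beta$ and $D_t=w_t$. Hence (C.4) holds with this $D_t$, a new $\xi_t$, and a new $A_t$ that again has $E\ln A_t<0$.

Suppose there were $\delta>0$ and dates $t_j$ such that $G_j=\{w_{t_j}\le1/j\}$ has probability at least $\delta$ for all $j$. By (C.5),

$$V_t+w_t\ge[v(\mathbf 1,z_t)-v(0,z_t)]/H_t.$$

The right side is stationary, and it is strictly positive by (U1) and (2.3). So there is $\epsilon>0$ with $P(V_t+w_t\le\epsilon)<\delta/2$ for all $t$.

The first term in (C.4) tends to zero in probability as $N\to\infty$, uniformly in $t$. Indeed, $\{V_t\}$ is bounded in probability, the product of the $\xi_i$ has mean at most one, and the product of the $A_i$ tends to zero. Fix $N$ so that this term exceeds $\epsilon/2$ with probability less than $\delta/4$.

For $i\le N$ we have $E[w_{t_j+i}1_{G_j}]\le\beta^{-i}/j$. Thus, on $G_j$ and with $t=t_j$, both $w_{t+N}$ and the sum in (C.4) tend to zero in probability. For large $j$ this gives $P(V_{t_j+N}+w_{t_j+N}\le\epsilon)>\delta/2$, a contradiction.

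*Step 4: a steady state.* Define

$$p(k,z)=\sup_{\epsilon>0}\frac{v(k+2\epsilon\mathbf 1,z)-v(k+\epsilon\mathbf 1,z)}{\epsilon}.$$

This function is lower semicontinuous in $k$. Since $v(k+\epsilon\mathbf 1,z)\downarrow v(k,z)$ as $\epsilon\downarrow0$, we have $p(k_t,z_t)=p_t$. On the closed set $\{k:p(k,z)\le M\}$,

$$0\le v(k+\epsilon\mathbf 1,z)-v(k,z)\le M\epsilon,$$

so $v(\cdot,z)$ is finite and continuous there. For each $z$, the following conditions therefore define a closed set of triples $(k,c,k')$:

$$c+k'\in\Gamma(k,z),\qquad p(k,z)\le M,\qquad u(c,z)+\beta b(k',z)\ge v(k,z)\ge v(0,z)+1/M.$$

By Steps 2 and 3, $(k_t,c_t,k_{t+1})$ satisfies these conditions with probability tending to one as $M\to\infty$, uniformly in $t$. The sequence $x_t=(c_t,k_{t+1})$ is tight by Theorem 3.1(i) and (A.1). Apply Lemma A.2 with the indicators of these sets. The resulting stationary process almost surely satisfies the conditions for some $M$. By Lemma 2.1, it is a nontrivial steady state. □

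### C.2 Part (ii)

Call a feasible process *regular* if all coordinates of $k_t$ and $y_t$ have integrable logarithms.

**Lemma C.2.** *Suppose $\lambda_0<\infty$. There is a Borel function $\psi(k,z)$, concave, increasing and upper semicontinuous in $k$, such that*

$$\psi(\theta k,z)=\psi(k,z)+\ln\theta\ \ (\theta>0),\qquad\ln m(k)\le\psi(k,z)\le\ln|k|, \tag{C.6}$$

*and every regular process satisfies*

$$E\psi(y_{t+1},z_{t+1})\le E\psi(k_{t+1},z_t)+\lambda_0. \tag{C.7}$$

*If the shocks are i.i.d., $\psi$ does not depend on $z$.*

*Proof.* Let $w_0(k,z)=\ln m(k)$ and

$$w_{s+1}(k,z)=\int\max_{y\in\Gamma(k,z')}w_s(y,z')\,Q(z,dz').$$

By (2.5), $Ew_s(x\mathbf 1,z_0)\le\ln x+s\lambda_0$. For $k\gg0$, the difference $w_s(xk,z)-\ln x$ increases as $x\downarrow0$; call its limit $\omega_s(k,z)$. By monotone convergence, $\omega_s(\mathbf 1,\cdot)$ is integrable with mean at most $s\lambda_0$. Outside a null set of shocks, the functions

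$$\hat\omega_s(k,z)=\omega_s(k,z)-\omega_s(\mathbf 1,z)$$

are concave and increasing and satisfy (C.6).

For a regular process and $x\le1$, we have $E_tw_s(xy_{t+1},z_{t+1})\le w_{s+1}(xk_{t+1},z_t)$. Subtracting $\ln x$ and letting $x\downarrow0$ gives

$$E\omega_s(y_{t+1},z_{t+1})\le E\omega_{s+1}(k_{t+1},z_t).$$

Average over $s<j$. With $\psi_j=j^{-1}\sum_{s<j}\hat\omega_s$, the terms telescope to give

$$E\psi_j(y_{t+1},z_{t+1})\le E\psi_j(k_{t+1},z_t)+\lambda_0+\frac1jE\ln\frac{|k_{t+1}|}{m(k_{t+1})}. \tag{C.8}$$

For each rational $k\gg0$, the functions $\psi_j(k,\cdot)$ are uniformly bounded. Apply Mazur's lemma in a weighted countable sum of copies of $L^2(\pi)$. It yields convex combinations of $\psi_j,\psi_{j+1},\dots$ that converge along a subsequence, for almost every $z$, at all such $k$.

Monotonicity and (C.6) make all these functions Lipschitz with constant one in $(\ln k_1,\dots,\ln k_n)$ for the maximum norm. The convergence therefore extends to all $k\gg0$. Let $\psi$ be the limit, and put $\psi=\ln m(k)$ on the exceptional null set. Extend $\psi$ to the boundary by $\psi(k,z)=\lim_{\epsilon\downarrow0}\psi(k+\epsilon\mathbf 1,z)$.

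Dominated convergence in (C.8) gives (C.7). With i.i.d. shocks, no $w_s$ depends on $z$, so neither does $\psi$. □

The function $\phi=e^\psi$ is quasi-concave and homogeneous of degree one in $k$, and it is positive for $k\gg0$. It is therefore concave and superadditive. Define

$$u(c,z)=\psi(c,z)+\epsilon\sum_{i=1}^n\ln c_i,\qquad\sigma=1+n\epsilon,\qquad\beta'=\frac{\beta\sigma}{1-\beta+\beta\sigma},$$

with $\epsilon>0$ so small that $\lambda_0+\ln\beta'<0$. By (C.6), $u$ is admissible. When $n=1$ it equals $\sigma\ln c$.

Take any optimal process, allowing $k_0$ to be random. Finiteness of its value gives $c_t\gg0$. At date $t$, the planner can consume $(1-\eta)c_t+\eta y_t\ge c_t$ and multiply all later stocks and consumption by $1-\eta$. Optimality requires

$$\ln\left[1-\eta+\eta\frac{\phi(y_t,z_t)}{\phi(c_t,z_t)}\right]+\frac{\beta\sigma}{1-\beta}\ln(1-\eta)\le0.$$

Letting $\eta\downarrow0$ gives

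$$\phi(c_t,z_t)\ge(1-\beta')\phi(y_t,z_t). \tag{C.9}$$

From here on we use only feasibility, $c_t\gg0$ and (C.9). These survive division by $\max\{1,|k_0|\}$, so we may assume $|k_0|\le1$. For $\delta\in(0,1]$, the process

$$\tilde k_t=\tfrac12(k_t+\delta\alpha_t\mathbf 1),\qquad\tilde y_t=\tfrac12(y_t+\delta\alpha_{t+1}\mathbf 1)=\tilde k_{t+1}+\tfrac12c_t$$

is feasible and regular. Since $2\tilde y_t\le[1+\delta\alpha_{t+1}/m(y_t)]\,y_t$, superadditivity and (C.9) give

$$\psi(\tilde k_{t+1},z_t)-\psi(\tilde y_t,z_t)\le\ell_t\equiv\ln\left[1-\frac{1-\beta'}{1+\delta\alpha_{t+1}/m(y_t)}\right]\in[\ln\beta',0].$$

Combining this with (C.6) and (C.7), we get

$$E\ln m(\tilde y_T)\le C+T\lambda_0+\sum_{t<T}E\ell_t, \tag{C.10}$$

where $C$ depends on neither $T$ nor $\delta$. Letting $\delta\downarrow0$ yields

$$\limsup_T\frac1TE\ln m(y_T)\le\lambda_0+\ln\beta'<0.$$

Finally, suppose $m(y_t)$ is bounded away from zero in probability, and take $\delta=1$. Since $\alpha_t\le2^{-t}$, we have $E\ell_t\to\ln\beta'$. Also, $T^{-1}[\ln m(\tilde y_T)]_-$ tends to zero in probability. It is dominated by the uniformly integrable sequence $T^{-1}|\ln(\alpha_{T+1}/2)|$, so its mean tends to zero. Dividing (C.10) by $T$ then gives $0\le\lambda_0+\ln\beta'$, a contradiction.

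In a steady state, $m(y_t)$ would be strictly positive and identically distributed, hence bounded away from zero in probability. So no steady state exists. □
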